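\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Manipulating the choice between the male and\\ female optimal stable marriages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to treat men and women alike in the stable marriage problem is to
compute the male and the female optimal matchings and then choose between them.
Pini, Rossi, Venable and Walsh proved that one such procedure, built on the STV
voting rule, is NP-hard to manipulate. We show that hardness is the norm for
procedures that make this choice, and that no hard voting rule is needed. As in
their work, lists are strict and complete, and a single agent may reorder her list.

Every such procedure that never chooses the matching with a dominated multiset of
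ranks is NP-hard to manipulate. This includes choosing the smaller sum of ranks,
which had been claimed to be easy. Even choosing within a fixed factor $\alpha$ of
the smaller sum makes manipulation NP-hard if $\alpha<(1+\sqrt5)/2$, and rules out
polynomial time manipulation for all $\alpha<2$ unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$. The factor $2$ is attained by a procedure
that is easy to manipulate. Finally, the procedure of Pini et al.\ remains NP-hard to
manipulate when STV is replaced by any voting rule in which opposite votes cancel,
such as Borda, Copeland, ranked pairs or Baldwin.
\end{abstract}

\section{Introduction}

In the stable marriage problem, $n$ men and $n$ women rank one another, and we look
for a matching in which no man and woman would leave their partners for each other.
The algorithm of Gale and Shapley \cite{gs} always finds one. It has two familiar
weaknesses. It gives one gender its best stable matching and the other its worst,
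and a member of the disadvantaged gender can compute her best lie in polynomial time
\cite{teo}. No stable procedure removes all profitable lies \cite{roth}, but a
procedure may make them hard to find.

Pini, Rossi, Venable and Walsh \cite{prvw,prvwj} addressed both weaknesses with their
\emph{lexicographical minimal regret} procedure. It orders the agents with a voting
rule, and uses these orders to choose between the male and female optimal matchings.
The main theorem of \cite{prvw} says that this procedure is NP-hard to manipulate
when the rule is STV. The proof imports the hardness of manipulating STV \cite{bo}.
The authors conjectured that other hard voting rules would serve as well, and asked
for further natural procedures that resist manipulation. They dismissed the simplest
candidate, which chooses the matching with the smaller sum of ranks, as easy to
manipulate.

We find a source of hardness inside the Gale-Shapley algorithm. By listing men who
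will eventually reject her, a woman can steer the female optimal matching to any of
exponentially many outcomes, while her own partner in it stays the same. Making this
matching look better than the male optimal one is then a covering problem. We apply
this to \emph{extremal} procedures, those that always return one of the two optimal
matchings. Throughout, lists are strict and complete and there is one manipulator.

Our first result is that every extremal procedure which respects dominance between
multisets of ranks is NP-hard to manipulate (Theorem~\ref{thm:dom}). This covers the
sum of ranks. It thus corrects the claim above, and gives a natural quadratic time
procedure that is hard to manipulate and treats the genders alike except at ties.

Our second result locates the point at which hardness becomes unavoidable. Suppose
only that an extremal procedure always comes within a fixed factor $\alpha$ of the
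smaller of the two sums. If $\alpha<(1+\sqrt5)/2$, it is NP-hard to manipulate. If
$\alpha<2$, it cannot be manipulated in polynomial time unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:apx}). For $\alpha=2$ there is
a natural procedure that is easy to manipulate (Theorem~\ref{thm:easy}). The
restriction to extremal procedures is needed: minimising the sum over all stable
matchings, with a fixed tie-break, is easy to manipulate (Theorem~\ref{thm:egal}).

Our last result is that lexicographical minimal regret is NP-hard to manipulate for
every voting rule in which opposite votes cancel (Theorem~\ref{thm:vote}). This
confirms the conjecture of \cite{prvw} for second order Copeland, ranked pairs, Nanson
and Baldwin. It also applies to Borda and Copeland, which a single voter can easily
manipulate.

All our hardness results hold however ties are broken. In each reduction the truth
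gives the manipulator her last choice and any successful lie gives her her first.

\section{Background}

\subsection{The Gale-Shapley algorithm}

A \emph{profile} gives each of $n$ men and $n$ women a strict list of all members of
the other gender. A man and a woman \emph{block} a matching if each prefers the other
to his or her partner. A matching with no blocking pair is \emph{stable}. A person's
\emph{rank} in a matching is the position of his or her partner in that person's
list, starting from $1$. The \emph{score} of a matching is the sum of the $2n$ ranks.

In the Gale-Shapley algorithm, free men propose down their lists, and each woman
holds her best proposal so far and rejects the others. We use the following facts
\cite{gs,gsot,gi}. The result $\mu_M$ does not depend on the order of the proposals.
Among stable matchings, it is best for every man and worst for every woman. When the
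women propose we get the female optimal matching $\mu_F$, with the opposite
properties. If some partners are declared unacceptable, the algorithm still finds a
male optimal stable matching, and all stable matchings marry the same set of people.

\subsection{Manipulation and gender neutrality}

A \emph{procedure} maps each profile to one of its stable matchings. It is
\emph{extremal} if it always returns $\mu_M$ or $\mu_F$. A procedure sees only the
reported lists, so stability, ranks and scores refer to those lists.

The \emph{manipulation problem} of a procedure takes a profile and a person. It asks
whether some complete list gives that person a partner strictly better, by the true
list, than the truth does. As in \cite{prvw}, lists may not be truncated. For a
polynomial time procedure the problem is in NP, so NP-hardness means
NP-completeness.

A procedure is \emph{gender neutral} if it commutes with exchanging the $i$th man and
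the $i$th woman for all $i$. Endriss \cite{endriss} showed that no deterministic
stable procedure achieves this on all profiles. The specific criteria that we
consider are symmetric in the genders, so they give procedures that are gender
neutral except when the criterion ties.

A \emph{cover} of a hypergraph $(V,E)$ is a subset of $V$ that meets every edge. We
write $\tau$ for the least size of a cover. Deciding whether $\tau\le k$ is NP-hard for
graphs, and under the Exponential Time Hypothesis (ETH) it cannot be done in time
$2^{o(|V|+|E|)}$ \cite{ipz}. For hypergraphs and any constant $C\ge 1$, it is NP-hard to
distinguish $\tau\le k$ from $\tau>Ck$ \cite{bglr}. In these problems we may assume
that $E\ne\emptyset$, that every vertex lies in an edge, and that $1\le k<|V|$.

\section{Steering the female optimal matching}
\label{sec:net}

A \emph{fixed couple} is a man and a woman who rank each other first. They are married
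in every stable matching and then belong to no blocking pair. So the stable matchings
of the other people are those of the profile with the fixed couples deleted. We can
therefore insert fixed people anywhere in the other lists to adjust ranks. We call
this \emph{padding}.

Let $(V,E)$ be a hypergraph, in which we now allow repeated and empty edges. Its
\emph{network} has a \emph{switch} for each $i\in\{0\}\cup V\cup E$, consisting of men
$a_i,b_i$ and women $c_i,d_i$. The manipulator is $w=c_0$. Ignoring fixed people, the
other lists begin with the following \emph{heads}. Here $v\in V$, $e\in E$, $i$ is any
switch, and a bracketed set is listed in any order.
\[
\begin{array}{ll@{\qquad\qquad}ll}
a_0: & d_0 & c_v: & a_v>[a_e: e\ni v]>b_v\\
a_v: & d_v>w>c_v & c_e: & a_e>b_e\\
a_e: & d_e>[c_v: v\in e]>c_e & d_i: & b_i>a_i\\
b_i: & c_i>d_i & &
\end{array}
\]
Fixed people come after the head unless we say otherwise. Switch $i$ is in the
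\emph{male state} if its couples are $(a_i,d_i),(b_i,c_i)$, and in the \emph{female
state} if they are $(a_i,c_i),(b_i,d_i)$.

A list for $w$ is \emph{ambitious} if $a_0$ precedes $b_0$. An ambitious list
\emph{selects} the set of vertices $v$ such that $a_v$ precedes $a_0$. The \emph{true
list} of $w$ will always have $a_0$ first and $b_0$ last, so it selects the empty set.

\begin{lemma}\label{lem:net}
Consider a network with any number of fixed couples, and any list for $w$. In $\mu_M$
all switches are in the male state. If the list is not ambitious, $w$ marries $b_0$ in
$\mu_F$ too. If it is ambitious and selects $X$, then in $\mu_F$ the vertices in $X$
and the edges meeting $X$ are in the male state, and all other switches are in the
female state. In particular, $w$ then marries $a_0$ in $\mu_F$.
\end{lemma}

\begin{proof}
Delete the fixed couples. The men's first choices are distinct, which gives $\mu_M$.

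To find $\mu_F$, first let every woman but $w$ propose. Then all switches other than
$0$ are in the female state, $b_0$ holds $d_0$, and $a_0$ is free. Now let $w$ go down her
list. We claim that the following holds whenever she is free and has not yet proposed
to $a_0$ or $b_0$. Switch $0$ is unchanged. The vertices $v$ such that she has proposed to
$a_v$, and the edges containing such a vertex, are in the male state. The remaining
switches are in the female state.

A man other than $a_0$, $b_0$ and the $a_v$ holds a woman of his head, and his head does
not contain $w$. He rejects $w$ and nothing changes.

Suppose that $w$ proposes to $a_v$. He accepts and rejects $c_v$, who proposes in turn
to each $a_e$ with $v\in e$. If $e$ is in the male state, $a_e$ rejects her. Otherwise he
accepts her and rejects $c_e$. Then $c_e$ displaces $d_e$ from $b_e$, and $d_e$ displaces
$c_v$ from $a_e$. In either case $e$ ends in the male state and $c_v$ moves on. Finally
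$c_v$ displaces $d_v$ from $b_v$, and $d_v$ displaces $w$ from $a_v$. This proves the claim.

If $w$ reaches $a_0$ before $b_0$, he accepts and the algorithm stops. If she reaches
$b_0$ first, he accepts, $d_0$ moves to $a_0$, and the algorithm stops.
\end{proof}

\begin{example}
Let $V=\{1,2,3\}$, with edges $e=\{1,2\}$ and $f=\{2,3\}$. If $w$ reports
$a_1>a_0>\cdots$, the switches in the male state in $\mu_F$ are $1$ and $e$. If she reports
$a_2>a_0>\cdots$, they are $2$, $e$ and $f$. Both times her partner in $\mu_F$ is $a_0$.
\end{example}

Under an extremal procedure, then, $w$ marries $a_0$ if her list is ambitious and
$\mu_F$ is returned. In all other cases she marries $b_0$.

\section{Score-based procedures}

\subsection{Respecting dominance makes manipulation hard}

One matching \emph{dominates} another if its $2n$ ranks can be paired with the $2n$
ranks of the other so that each is at most its counterpart and at least one is
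smaller. An extremal procedure \emph{respects dominance} if it never returns one of
$\mu_M,\mu_F$ when the other dominates it. This holds if we choose by the score, or
by the sum of any strictly increasing function of the ranks. It also holds if we
prefer more first choices, then more second choices, and so on, or fewer $n$th choices,
then fewer $(n-1)$th choices, and so on.

\begin{theorem}\label{thm:dom}
Every extremal procedure that respects dominance is NP-hard to manipulate. Under the
ETH, its manipulation problem cannot be solved in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
Take a graph $(V,E)$ and an integer $k$. By taking two disjoint copies and doubling $k$,
we may assume that $\tau$ and $k$ are even. Thus $\tau\le k$ or $\tau\ge k+2$. Build the
network of the graph with $|V|$ fixed couples, and pad it as follows.
\begin{itemize}
\item $a_v$ puts $\deg(v)-1$ fixed women just before $c_v$.
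\item $a_e$ puts $k-1$ fixed women just before $c_e$, $b_e$ puts one fixed woman just
before $d_e$, and $c_e$ puts one fixed man at the top of her list.
\item $a_0$ puts $k+1$ fixed women at the top of his list, and ranks $w$ last.
\end{itemize}
Consider an ambitious list that selects $X$, with $a_0$ in position $x$ and $b_0$ in
position $y$. Note that $x\ge|X|+1$. The ranks of $(a_i,b_i,c_i,d_i)$ are:
\[
\begin{array}{c|c|c}
i&\text{male state}&\text{female state}\\\hline
v&(1,\,1,\,\deg(v)+2,\,2)&(\deg(v)+2,\,2,\,1,\,1)\\
e&(1,\,1,\,3,\,2)&(k+3,\,3,\,2,\,1)\\
0&(k+2,\,1,\,y,\,2)&(n,\,2,\,x,\,1)
\end{array}
\]
Let $u$ be the number of edges that miss $X$. We apply Lemma~\ref{lem:net} and cancel
equal ranks between the two matchings. This leaves
\[
\mu_M:\ y,\ k+2,\ \underbrace{1,\dots,1}_{u}
\qquad\text{and}\qquad
\mu_F:\ n,\ x,\ \underbrace{k+3,\dots,k+3}_{u}.
\]
If $u\ge1$, then $\mu_M$ dominates: pair $y$ with $n$, $k+2$ with $k+3$, and the ones with
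what remains. In particular, the true list gives $w$ her last choice $b_0$.

If $\tau\ge k+2$ and $u=0$, then $x\ge k+3$, and $\mu_M$ dominates again. So when
$\tau\ge k+2$, no list helps $w$.

If $\tau\le k$, take a cover $X$ with $|X|\le k$. Let $w$ list the $a_v$ with $v\in X$,
then $a_0$, then the other men with $b_0$ last. Now $u=0$, $y=n$ and $x\le k+1$. So $\mu_F$
dominates and $w$ marries $a_0$.

Hence $w$ can manipulate if and only if $\tau\le k$. The second statement follows
because $n=O(|V|+|E|)$.
\end{proof}

Section 5.1 of \cite{prvw} states that, when we choose by score, a woman need only try
putting her female optimal partner first and her male optimal partner last. In the
profiles above with $\tau\le k$, every such list fails and yet a manipulation exists.
So that statement is incorrect, independently of any complexity assumption.

The NP-hardness also survives a strong correlation of preferences, an issue raised in
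\cite{prvw}. Complete all men's lists by one common order ending in $w$, and all
women's lists by the true list of $w$. The padded heads have length $O(|V|)$, and extra
fixed couples do not affect the proof. So for any fixed $\delta>0$, we may require each
list to be the common order of its gender with at most $n^\delta$ names moved to the
front.

\subsection{Approximating the smaller score makes manipulation hard}

For a constant $\alpha\ge1$, an extremal procedure is \emph{$\alpha$-approximate} if
the score of its output is always at most $\alpha$ times the smaller of the scores of
$\mu_M$ and $\mu_F$. Such a procedure may behave arbitrarily when the two scores are
within a factor $\alpha$ of each other.

\begin{theorem}\label{thm:apx}
Consider any $\alpha$-approximate extremal procedure.
\begin{enumerate}
\item[(a)] If $\alpha<(1+\sqrt5)/2$, it is NP-hard to manipulate.
\item[(b)] If $\alpha<2$, its manipulation problem is not in $\mathrm{P}$, or even in
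$\mathrm{P/poly}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a rational $\varepsilon\in(0,1/7]$, to be chosen in terms of $\alpha$. Call a
hypergraph instance $I=(V,E,k)$ a \emph{yes-instance} if $\tau\le k$, and a
\emph{no-instance} if $\tau>k/\varepsilon^2$. It is NP-hard to tell these apart. Let
$\ell\ge|V|,|E|$ be the length of $I$ in bits.

\medskip\noindent\emph{Tolls and fines.}
Let $q$ be the least prime with $q\ge\ell/\varepsilon$, and let $Q=q^2$. Identify $V$
with a subset of $\{0,\dots,q-1\}$. Put $t=\lceil\varepsilon q/k\rceil$, so that
$\varepsilon/k\le t/q\le2\varepsilon/k$. The \emph{tolls} are the $Q$ sets
\[
T_{x,y}=\{v\in V:(xv+y)\bmod q<t\},\qquad 0\le x,y<q.
\]
The \emph{fines} are $Q$ copies of each edge of $E$. For $X\subseteq V$ let
\[
\lambda_I(X)=\frac{\#\{\text{tolls meeting }X\}+\#\{\text{fines missing }X\}}{Q}.
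\]
For a uniformly random toll $T$, the events $v\in T$ have probability $t/q$ and are
pairwise independent. This is the usual linear hash family \cite{cw}. By the union
bound,
\begin{equation}\label{eq:yes}
\lambda_I(X)\le2\varepsilon\quad\text{if $X$ is a cover with }|X|\le k.
\end{equation}
If $X$ is not a cover, then $\lambda_I(X)\ge1$. If $|X|>k/\varepsilon^2$, then $|T\cap X|$
has mean greater than $1/\varepsilon$ and variance at most its mean. By Chebyshev's
inequality it is zero with probability at most $\varepsilon$. Therefore
\begin{equation}\label{eq:no}
\lambda_I(X)\ge1-\varepsilon\quad\text{if $X=\emptyset$ or $I$ is a no-instance.}
\end{equation}

Let $\mathcal N(I)$ be the network with vertex set $V$ whose edges are the tolls and the
fines. Our profiles will contain one or two networks. Let $N$ be a polynomial in $\ell$
that bounds their total number of men, and add $P=2N^2$ fixed couples. For each toll
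$e$, woman $c_e$ puts all $P$ fixed men just before $b_e$. For each fine $e$, man $a_e$ puts
all $P$ fixed women just before $c_e$. Man $a_0$ ranks $w$ second.

The padding adds $P$ to the score for each toll in the male state and for each fine in
the female state. The rest of the score is at most $7P$ in all the matchings below.
Indeed, the fixed couples contribute $2P$, each of at most two manipulators contributes
at most $n\le2P$, and the others contribute at most $2N\cdot N=P$ apart from padding.
Write $\sigma(\mu)$ for the score of $\mu$ divided by $PQ$, and note that
$7/Q\le7\varepsilon^2\le\varepsilon$.

\medskip\noindent\emph{Part (a).}
Since $\alpha(\alpha-1)<1$, there is a rational $\beta$ with $\alpha-1<\beta<1/\alpha$.
Choose $\varepsilon$ so that
\[
\alpha(\beta+4\varepsilon)<1\qquad\text{and}\qquad
\beta+1-\varepsilon>\alpha(1+\varepsilon).
\]
Use $\mathcal N(I)$ with $\lceil\beta Q\rceil$ additional fines, each of them the empty
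set. They are not counted in $\lambda_I$. By Lemma~\ref{lem:net}, an ambitious list
selecting $X$ gives
\[
1\le\sigma(\mu_M)\le1+\varepsilon,\qquad
\beta+\lambda_I(X)\le\sigma(\mu_F)\le\beta+\lambda_I(X)+2\varepsilon .
\]
In the cases of (\ref{eq:no}) we have $\sigma(\mu_F)>\alpha\sigma(\mu_M)$, so $\mu_M$ is
returned. In the case of (\ref{eq:yes}) we have $\sigma(\mu_M)>\alpha\sigma(\mu_F)$, so
$\mu_F$ is returned. Hence the true list gives $b_0$, and $w$ can manipulate on
yes-instances but not on no-instances.

\medskip\noindent\emph{Part (b).}
We set a woman and a man against each other. Choose $\varepsilon$ so that
$2-\varepsilon>\alpha(1+3\varepsilon)$. For instances $I,J$ of length $\ell$, let
$\Pi(I,J)$ consist of $\mathcal N(I)$ with its manipulator $w$, a copy of $\mathcal N(J)$
with the genders exchanged, whose manipulator is a man $h$, and the $P$ fixed couples.
Call a list \emph{local} if it ranks its owner's network above the other network. All
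network members except $w$ and $h$ get local lists, completed in a fixed way.

Suppose that at least one of $w,h$ also reports a local list. Then all lists in one
network are local. Every stable matching marries that network internally, since
otherwise it contains a man and a woman who are both married into the other network,
and they block. Given this, no pair from different networks can block. So the stable
matchings are exactly the unions of stable matchings of the two networks and the fixed
couples, and Lemma~\ref{lem:net} applies to each network. If both lists are ambitious
and select $X$ and $Y$ respectively, then $\mu_F$ pays all the tolls of $J$ and $\mu_M$ pays
all the tolls of $I$. Hence
\[
0\le\sigma(\mu_F)-1-\lambda_I(X)\le\varepsilon,\qquad
0\le\sigma(\mu_M)-1-\lambda_J(Y)\le\varepsilon .
\]

For each yes-instance $J$ of length $\ell$, fix a cover $X_J$ witnessing this. The
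\emph{standard list} of the manipulator of $J$'s network consists of the $a_v$ with
$v\in X_J$, then $a_0$, then the rest of that network, then everyone else, each group in
a fixed order. It is local and ambitious, and selects $X_J$.

Suppose that $h$ reports his standard list in $\Pi(I,J)$, and $w$ reports an ambitious
list. Then $\sigma(\mu_M)\le1+3\varepsilon$ by (\ref{eq:yes}). In the cases of
(\ref{eq:no}), $\sigma(\mu_F)\ge2-\varepsilon$, so $\mu_M$ is returned. Thus the true list
gives $w$ her last choice, and if $I$ is a no-instance then so does every list. The same
holds with the genders exchanged.

Say that a yes-instance $J$ \emph{certifies} $I$ if, in at least one of $\Pi(I,J)$ and
$\Pi(J,I)$, the manipulator of $I$'s network can improve on the true list when the
manipulator of $J$'s network reports the standard list. We have just shown that a
no-instance is never certified.

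Now let $I$ and $J$ be yes-instances, possibly equal, and run the procedure on
$\Pi(I,J)$ with both standard lists. If it returns $\mu_F$, then $w$ gets her true first
choice, so $J$ certifies $I$. If it returns $\mu_M$, then $h$ gets his, so $I$ certifies
$J$. By averaging, every nonempty set of yes-instances of length $\ell$ has a member that
certifies at least half of the set. There are at most $2^\ell$ yes-instances. By
repeatedly removing those certified, we obtain at most $\ell+1$ yes-instances which
together certify them all. This halving step is Ko's argument for P-selective sets
\cite{ko}.

Take these instances $J$ and their covers $X_J$ as advice for length $\ell$. Given $I$,
the test of whether $J$ certifies $I$ consists of two manipulation problems, which we can
build in polynomial time from $I$, $J$ and $X_J$. We accept if some $J$ certifies $I$. So
polynomial size circuits for manipulation give polynomial size circuits that separate
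yes-instances from no-instances, and then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\subsection{Two procedures that are easy to manipulate}

We now show that the constant $2$ cannot be increased. The \emph{balanced} procedure
returns $\mu_F$ if the men's total rank in $\mu_F$ is less than the women's total rank in
$\mu_M$, and otherwise returns $\mu_M$. In other words, it chooses the matching in which
the worse off gender does better, a criterion due to Feder \cite{feder}.

More generally, a \emph{monotone comparison} is an extremal procedure that decides by
a polynomial time test of two vectors, indexed by names: the men's ranks in $\mu_F$ and
the women's ranks in $\mu_M$. We require that a decision for $\mu_F$ persists if entries of
the first vector decrease or entries of the second increase. Taking the contrapositive
shows that this requirement is symmetric in the genders.

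\begin{theorem}\label{thm:easy}
For every monotone comparison, an optimal manipulation can be found in polynomial time.
The balanced procedure is a $2$-approximate monotone comparison.
\end{theorem}

\begin{proof}
The balanced procedure is clearly a monotone comparison. If it returns $\mu_F$, then the
total rank of each gender in $\mu_F$ is at most the women's total in $\mu_M$. So the score
of $\mu_F$ is at most twice that of $\mu_M$. The other case is symmetric.

For the first statement we may assume that the manipulator is a woman $w$. Fix all
other lists. Call a perfect matching $\mu$ \emph{almost stable} if no pair without $w$
blocks it, and let $S(\mu)$ be the set of men who prefer $w$ to their partner in $\mu$.
Neither notion depends on her list. For a list $L$,
\begin{equation}\label{eq:stable}
\mu\text{ is stable}\iff\mu\text{ is almost stable and }\mu(w)
\text{ precedes all of }S(\mu)\text{ in }L.
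\end{equation}

The almost stable matchings containing $(m,w)$ are the perfect stable matchings of the
instance in which $w$ accepts only $m$. One run of the Gale-Shapley algorithm tells us
whether there are any and, if so, finds the male optimal one, $\nu_m$. Let $C$ be the set
of men for whom $\nu_m$ exists, and let $S_m=S(\nu_m)$. Then $S_m\subseteq S(\mu)$ for every
almost stable $\mu$ containing $(m,w)$.

Say that a set $A$ of men \emph{excludes} a man $x$ if $x\notin C$ or
$A\cap S_x\ne\emptyset$. Any superset of $A$ then excludes $x$ too. By (\ref{eq:stable}),
$x$ is a stable partner of $w$ exactly when his predecessors in her list do not exclude
him. Her first and last stable partners $m$ and $m'$ are her partners in $\mu_F$ and
$\mu_M$. Moreover $\mu_M=\nu_{m'}$, because $\nu_{m'}$ is stable and is at least as good as
$\mu_M$ for every man.

For each pair $m,m'\in C$ we try to build a list $L(m,m')$ from the top.
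\begin{enumerate}
\item While the listed men exclude some unlisted man outside
$\{m,m'\}\cup S_m\cup S_{m'}$, append him. Then append $m$.
\item If $m'\ne m$, append all unlisted men outside $\{m'\}\cup S_{m'}$, and then $m'$.
\item While the listed men exclude some unlisted man, append him.
\end{enumerate}
We run the procedure on each complete list obtained, and keep the best outcome for $w$.
It remains to show that these lists yield every partner that she can obtain.

Let $L$ be any list, with first and last stable partners $m$ and $m'$. Step 1 lists every
man who precedes $m$ in $L$. Otherwise, consider the first one omitted. His predecessors
in $L$ are all listed and exclude him. He lies outside $S_m\cup S_{m'}$, since he precedes
the stable partners $m$ and $m'$. So he would have been appended. Next, no man who
precedes $m'$ in $L$ lies in $S_{m'}$, so all such men are listed before $m'$. Step 3 then
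completes the list, since the first unlisted man of $L$ comes after $m'$ in $L$ and is
excluded by his predecessors. By construction, $m$ and $m'$ are also the first and last
stable partners under $L(m,m')$.

Suppose that the procedure returns $\mu_F$ on $L$. Under $L(m,m')$ the male optimal
matching is still $\nu_{m'}$, and the rank of $w$ in it has not decreased. The new female
optimal matching marries $w$ to $m$, and the predecessors of $m$ in $L(m,m')$ include those
in $L$. By (\ref{eq:stable}) this matching is also stable under $L$, so no man has a larger
rank in it than in the old $\mu_F$. By monotonicity, $w$ obtains $m$ from $L(m,m')$.

Suppose instead that the procedure returns $\mu_M$ on $L$. Move $m'$ to the top of $L$, and
suppose that some matching $\mu$ with $\mu(w)\ne m'$ is stable for the new list. By
(\ref{eq:stable}), $\mu$ is stable under $L$. So $m'$ prefers his male optimal partner $w$ to
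his partner in $\mu$, and $(m',w)$ blocks $\mu$ under the new list, a contradiction. Thus
$m'$ is the only stable partner under the new list. By the argument above, he is also
the only one under $L(m',m')$, and $w$ obtains him from that list.
\end{proof}

A second greedy method shows that Theorems~\ref{thm:dom} and~\ref{thm:apx} depend on the
procedure being extremal. Give a matching a \emph{weight} equal to its score plus
$2^{-(in+j)}$ for each couple formed by the $i$th man and the $j$th woman. The added terms
sum to less than $1$ and give distinct matchings distinct weights. The \emph{egalitarian}
procedure returns the stable matching of least weight.

\begin{theorem}\label{thm:egal}
An optimal manipulation of the egalitarian procedure can be found in polynomial time.
\end{theorem}

\begin{proof}
Let the manipulator be a woman $w$; the argument for a man is the same. Let $g(x,A)$ be
the least weight of a stable matching containing $(x,w)$ when $A$ is the set of
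predecessors of $x$ in her list, or $\infty$ if there is none. By (\ref{eq:stable}), this
depends only on $x$ and $A$, and does not decrease when $A$ grows. It can be computed by
linear programming, as the convex hull of the stable matchings has an explicit
description of polynomial size \cite{vv}.

She obtains $m$ exactly when his value of $g$ is smaller than every other man's. Moving
$m$ to the top preserves this. So we start with $m$, and repeatedly append any man $x$ with
$g(x,A)>g(m,\emptyset)$, where $A$ is the set listed so far. If we complete the list, it
obtains $m$. If some list starting with $m$ obtains him, we cannot get stuck, because its
first unlisted man can always be appended. We try this for every $m$.
\end{proof}

\section{Voting rules and lexicographical minimal regret}

We recall the procedure of \cite{prvw}, applied as in their hardness proof to the two
optimal matchings. Let $R$ be a voting rule that outputs a strict order of the
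candidates. We order the men by applying $R$ to the women's lists, and the women by
applying $R$ to the men's lists. For a matching $\mu$, let $\mathbf m(\mu)$ and
$\mathbf f(\mu)$ be the vectors of the men's and the women's ranks in these orders.
Vectors are compared lexicographically. The procedure returns whichever of $\mu_M,\mu_F$
has the smaller value of $\max\{\mathbf m(\mu),\mathbf f(\mu)\}$.

If $\mu_M\ne\mu_F$, then $\mathbf m(\mu_M)<\mathbf m(\mu_F)$ and
$\mathbf f(\mu_F)<\mathbf f(\mu_M)$. It follows that
\begin{equation}\label{eq:lex}
\mu_F\text{ is returned if }\mathbf m(\mu_F)<\mathbf f(\mu_M),\qquad
\mu_M\text{ is returned if }\mathbf m(\mu_F)>\mathbf f(\mu_M).
\end{equation}
In the remaining case there is a tie.

We say that \emph{opposite votes cancel} in $R$ if, whenever the votes consist of one
vote $L$ together with pairs of mutually reversed votes, $R$ outputs $L$. In such an
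election every pairwise contest is won by one vote, in the direction of $L$. So the Borda
and Copeland scores on any subset of the candidates strictly decrease along $L$. The
property therefore holds for Borda, Copeland, second order Copeland, ranked pairs and
Schulze. It holds for Baldwin and Nanson with the reverse order of elimination, where
candidates eliminated together are ordered by Borda score. It also holds for any
Condorcet consistent rule, if we form the order by repeatedly electing and removing a
winner.

\begin{theorem}\label{thm:vote}
If opposite votes cancel in $R$, then the $R$-based lexicographical minimal regret
procedure is NP-hard to manipulate, however it breaks ties. Under the ETH, its
manipulation problem cannot be solved in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
Take a graph $(V,E)$ and an integer $k<|V|$. Build the network of the graph with three
fixed couples, and let $z$ be one of the fixed men. We pad only the tops of lists.
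\begin{itemize}
\item Each $a_e$ starts with one fixed woman.
\item $a_0$ starts with one fixed woman, followed by $d_0$ and then $w$.
\item Each $a_v$ and each $b_i$ starts with three fixed women.
\item Each $d_v$ starts with two fixed men.
\end{itemize}

For every person $p$ other than $w$ and $z$, add a new person $\bar p$ of the same gender.
There are equally many new men and new women, and we pair them off arbitrarily.
Complete the list of $p$ so that it ends with the person paired with $\bar p$, and give
$\bar p$ the reverse of this list. Every new pair is then a fixed couple, so
Lemma~\ref{lem:net} applies. Let $s$ be the total number of fixed couples.

The list of $z$ consists of the $s$ fixed women, starting with his partner, then the women
$d_e$, then $k+1$ of the women $d_v$, then $d_0$, and then the rest. Since opposite votes
cancel, $R$ orders the women by the list of $z$, and orders the men by the list that $w$
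reports. Whatever she reports, we have
\[
\mathbf f(\mu_M)=(\underbrace{1,\dots,1}_{s},\underbrace{2,\dots,2}_{|E|},
\underbrace{4,\dots,4}_{k+1},2,\dots).
\]
Let her list be ambitious and select $X$. In $\mu_F$, the fixed men have rank $1$, the men
$a_e$ with $e\cap X\ne\emptyset$ have rank $2$, and $a_0$ has rank $3$. All other men have rank
at least $4$, and the men $a_v$ with $v\in X$ have rank exactly $4$.

Suppose that $\mu_F$ is returned, so that $\mathbf m(\mu_F)\le\mathbf f(\mu_M)$ by
(\ref{eq:lex}). The first $s$ entries of $\mathbf m(\mu_F)$ must be ones. No ones remain, so
the next $|E|$ entries must be twos. Hence $X$ is a cover. If $a_0$ were not in the next
$k+1$ positions, these entries would all have to be fours, and the following entry would
be at least $3$. This would give $\mathbf m(\mu_F)>\mathbf f(\mu_M)$. So $a_0$ is in one of
these $k+1$ positions. The men $a_v$ with $v\in X$ precede him and are not in the first
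$s+|E|$ positions. Hence $|X|\le k$. In particular, the true list, which selects the empty
set, gives $w$ her last choice.

Conversely, let $X$ be a cover with $|X|\le k$. Let $w$ list the fixed men, then the men
$a_e$, then the men $a_v$ with $v\in X$, then $a_0$, and then the rest. The first difference
between $\mathbf m(\mu_F)$ and $\mathbf f(\mu_M)$ is a $3$ against a $4$, so $\mu_F$ is returned
and $w$ marries $a_0$.

Thus $w$ can manipulate if and only if $\tau\le k$. Again $n=O(|V|+|E|)$.
\end{proof}

Second order Copeland \cite{btt}, ranked pairs \cite{xia}, Nanson and Baldwin \cite{nwx}
are NP-hard for one voter to manipulate, so Theorem~\ref{thm:vote} proves the conjecture
of \cite{prvw} for them. Borda and Copeland are easy for one voter \cite{btt}, so hardness
of the rule is not necessary. Some condition on the rule is needed, however. If $R$
ignores the votes and ties go to $\mu_M$, then by (\ref{eq:lex}) the procedure is a
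monotone comparison, and Theorem~\ref{thm:easy} applies.

\section{Related work}

The closest work is that of Pini et al.\ \cite{prvw} and its journal version
\cite{prvwj}. The model, the score-based procedure and lexicographical minimal regret
come from there. Their hard procedures either check a witness for an NP-complete problem
or call a voting rule that is already hard to manipulate. We are not aware of an earlier
hardness result for one manipulator and a polynomial time stable marriage procedure with
neither feature. Opposite votes do not cancel in STV, so Theorem~\ref{thm:vote} extends
their theorem to other rules and does not reprove it.

For the Gale-Shapley algorithm itself, Teo, Sethuraman and Tan \cite{teo} compute the
partners that one woman can obtain, and Vaish and Garg \cite{vg} show that moving one man
in her list suffices. The algorithm is a monotone comparison with a constant test, so
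Theorem~\ref{thm:easy} extends the tractability result of \cite{teo}. The greedy method
in Theorems~\ref{thm:easy} and~\ref{thm:egal} adapts that of Bartholdi, Tovey and Trick
\cite{btt} for elections.

Hardness is known for other kinds of strategic behaviour, including manipulation by
coalitions of women \cite{sdt} and bribery and control by an outside agent \cite{bbhn}.
Bailey and Tovey \cite{bt} study the equilibria of stable procedures, including
egalitarian ones.

Our networks follow the idea of Irving and Leather \cite{il} of realising a partial order
by the rotations of a stable marriage instance. What we add is a manipulator whose list
decides which rotations separate the two optimal matchings. Controlling an election with
votes that cancel in pairs is a standard device, going back to McGarvey \cite{mcg}.

\section{Conclusions}

A procedure that chooses between the male and female optimal matchings is NP-hard to
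manipulate as soon as it respects dominance of ranks. Assuming
$\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best factor within which such a choice can
approximate the smaller score, and still be easy to manipulate, is exactly $2$.
Lexicographical minimal regret is NP-hard to manipulate for every voting rule in which
opposite votes cancel, whatever the complexity of manipulating that rule.

Several questions remain open. For factors from $(1+\sqrt5)/2$ up to $2$ our proof uses
advice, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. We have not
characterised all the voting rules that make lexicographical minimal regret hard.
Finally, our results concern the worst case, so they leave open the question from
\cite{prvw} of hardness on average.

\end{document}
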